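# Tight Bounds on the Price of Offline Rankings for Preference-Guided Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A user ranks short lists of samples, and a generator should reproduce the best $\alpha$-fraction of the data. We determine, up to constant factors, how many lists this takes when all of them are chosen before any is ranked. The user follows one arbitrary unknown score and makes no errors. Let $n$ be the number of direct samples from the target that would give error $\varepsilon$. For $\alpha\le 1/2$, small $\varepsilon$ and list length $2\le l\le n/\alpha$, an interactive learner needs $\Theta(n/(\alpha l))$ lists, and an offline learner needs

$$\Theta\Big(\frac{n}{\alpha l}\Big(1+\frac{\Lambda}{\alpha l}\Big)\Big).$$

Here $\Lambda=1$ for the Wasserstein distance on a cube of dimension at least three, and $\Lambda=\log^2(1/\varepsilon)$ for halfspace critics. Both are cases of general conditions on the critics. The optimal design spreads its comparisons very unevenly: at $\alpha=1/2$, uniformly random pairs need at least $n\varepsilon^{-1+o(1)}$ comparisons. Our main lower bound rests on a Fisher information inequality for arbitrary comparison graphs. It also shows that finding an $\varepsilon$-approximate median of $N\ge6\varepsilon^{-2}$ items in one round takes $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ comparisons.

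**Keywords:** Preference-Guided Generation, Offline Rankings, Minimax Complexity, Fisher Information, Non-Adaptive Selection

## 1. Introduction

Rankings let users steer a generative model without labels or a numerical evaluator. Generative Adversarial Ranking Nets (GARNet; Yao et al., 2024) take this idea offline. Earlier methods repeatedly ask people to judge generated samples. GARNet uses only partial rankings of training samples, collected in advance.

Its analysis is at the population level, and with partial rankings its learned class proportions no longer match the prescribed ones. This leaves open the question behind the proposal: can offline partial rankings deliver a prescribed preferred distribution, and how much is lost by giving up interaction?

There is reason to expect a large loss. The natural approach is to select the good samples and train on them. But splitting $n$ samples at the median in one round, with an $\varepsilon$-fraction of mistakes, takes $\Omega(n/\varepsilon)$ comparisons (Braverman et al., 2016). Interaction needs only $O(n)$.

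We show that a generator can avoid this factor $1/\varepsilon$. Many samples receive a few comparisons and represent the bulk of the preferred region. A few samples receive many comparisons and, with larger weights, represent its boundary. Our contributions concern a single arbitrary score and the two families of critics in Definition 2.

- We determine the offline and interactive complexities of learning the top $\alpha$-fraction from error-free rankings, up to constants independent of $\alpha\le1/2$, the list length $l\le n/\alpha$ and the small accuracy $\varepsilon$ (Theorem 3). For the Wasserstein distance in dimension at least three and fixed $\alpha$, a constant number of offline comparisons is worth one direct sample from the target.
- One set of lists serves every nonincreasing preference profile bounded by $1/\alpha$, so the profile need not be known when the lists are collected (Theorem 4).
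- We bound the Fisher information in any comparison graph by a sum of local terms (Lemma 12). This also gives the tight complexity of one-round approximate median finding for $N\ge6\varepsilon^{-2}$ items (Theorem 15).
- For pairs, fixed $\alpha$ and the VC family of critics, random reversals at a known rate below $1/2$ cost only a constant factor (Theorem 16). At $\alpha=1/2$, spreading pairs evenly costs a polynomial factor (Theorem 17).

## 2. Background and Problem Statement

We first describe the closest earlier work, and then state the model and the main theorem.

### 2.1 Generation and Selection from Comparisons

Yao et al. (2022) guide a GAN with preferences that involve generated samples. Yao et al. (2024) pose the offline problem studied here. Work on ranking itself usually recovers scores or top items from a finite collection, often under a parametric model (Hajek et al., 2014; Chen and Suh, 2015).

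The closest results are those of Braverman et al. (2016). Besides the partition bound above, they use pivots at many scales to find, in one round, an item within $\sqrt N\,\mathrm{polylog}\,N$ ranks of the median with $O(N\log N)$ comparisons. Thus $\varepsilon^{-2}\mathrm{polylog}(1/\varepsilon)$ comparisons were known to suffice for an approximate median. Their partition then uses a second round. We learn the preferred distribution without that round, and we find the exact power of the logarithm.

Our allocation across scales follows the principle of multilevel Monte Carlo (Giles, 2008). Related logarithmic costs occur for distribution functions and quantiles under local privacy (Edmonds et al., 2020; Aamand et al., 2025), where Liu et al. (2026) use a shared information budget. Comparisons add a difficulty: every threshold is itself an unknown sample, and information travels along paths by transitivity.

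### 2.2 Our Problem: The Number of Rankings Needed for Generation

Let $P$ be an unknown distribution on a standard Borel space $\mathcal X$, and let $o:\mathcal X\to\mathbb R$ be an unknown measurable score. Ranking a list reveals the order of its scores, including ties. The learner breaks ties by giving each sample an independent uniform key $\xi\in[0,1]$. The *percentile* of a sample $x\sim P$ is

$$u=P(o>o(x))+\xi\,P(o=o(x)).$$

It is uniform on $[0,1]$, and smaller is better. Rankings reveal only the order of the percentiles.

For $S\subseteq[0,1]$, put $\mu_S(A)=\Pr(x\in A,\ u\in S)$, and write $\mu_q=\mu_{[0,q]}$. A *profile* is a nonincreasing probability density $w$ on $[0,1]$. It defines the target $P_w(A)=\mathbb E[w(u)\mathbf 1_A(x)]$. Our main target is the top $\alpha$-fraction, $P_\alpha=\mu_\alpha/\alpha$.

**Example.** Suppose the data form ordered classes with distributions $P^{(i)}$ and known masses $\pi_i$. The best class has distribution $P_{\pi_1}$. The mixture $\sum_iq_iP^{(i)}$ sought by GARNet is a $P_w$ whenever $q_i/\pi_i$ is nonincreasing.

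Let $\mathcal F$ be a class of critics $f:\mathcal X\to[0,1]$ for which the suprema below are measurable. Write

$$d_{\mathcal F}(Q,Q')=\sup_{f\in\mathcal F}|Qf-Q'f|,\qquad \|\mu\|=\sup_{f\in\mathcal F\cup\{1\}}|\mu f|.$$

**Definition 1 (Learners).** A learner draws any fixed number of training samples from $P$, free of charge. It requests rankings of lists of at most $l$ points, which may be training samples or any other points of $\mathcal X$. It outputs a distribution $\hat P$. It is *offline* if it chooses all lists before seeing any ranking.

Let $M_{\rm int}$ be the infimum of the $M$ for which some learner, for every $(P,o)$, uses at most $M$ lists in expectation and has $\mathbb E\,d_{\mathcal F}(\hat P,P_\alpha)\le\varepsilon$. Define $M_{\rm off}$ in the same way for offline learners.

**Definition 2 (Critics).** The class $\mathcal F$ *separates $V$ pairs at margin $\gamma$* if there are disjoint infinite sets $Z_{v,\sigma}$, for $v\le V$ and $\sigma=\pm1$, with the following property. For every $\tau\in\{\pm1\}^V$, some $f_\tau\in\mathcal F$ equals $(1+\gamma\sigma\tau_v)/2$ on each $Z_{v,\sigma}$.

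Fix $\kappa\ge1$. We consider two families.

- **Type I.** $\mathcal F$ consists of indicators, has VC dimension at most $\kappa V$, and separates $V\ge1$ pairs at margin 1. Put $n=V\varepsilon^{-2}$ and $\Lambda=\log^2(1/\varepsilon)$.
- **Type II.** For some $p>2$, the empirical measure $Q_m$ of $m$ samples from any $Q$ satisfies $\mathbb E\,d_{\mathcal F}(Q_m,Q)\le\kappa m^{-1/p}$. Moreover, for every $V\ge1$, $\mathcal F$ separates $V$ pairs at margin $V^{-1/p}/\kappa$. Put $n=\varepsilon^{-p}$ and $\Lambda=1$.

**Example.** Halfspaces in $\mathbb R^D$ have Type I, with $V=\lfloor(D+1)/2\rfloor$ and $\kappa=3$: take small balls around the vertices of a simplex. The 1-Lipschitz critics on $([0,1]^D,\ell_\infty)$ define the Wasserstein distance. For $D\ge3$ they have Type II with $p=D$. The empirical rate is classical (see Fournier and Guillin, 2015), and small cubes on a grid give the separation.

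Unless stated otherwise, $c$, $C$, $\varepsilon_0$ and the constants in $\asymp$ are positive and depend only on $\kappa$ and $p$.

**Theorem 3 (Price of offline rankings).** *Let $\mathcal F$ have Type I or II. For $0<\alpha\le1/2$, $0<\varepsilon\le\varepsilon_0$ and $2\le l\le n/\alpha$,*

$$M_{\rm int}\asymp\frac{n}{\alpha l},\qquad M_{\rm off}\asymp\frac{n}{\alpha l}\Big(1+\frac{\Lambda}{\alpha l}\Big).$$

In particular, interaction saves only a constant factor exactly when $l=\Omega(\Lambda/\alpha)$. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 3. Offline Generation with Nested Anchors

### 3.1 The Lists and the Weights

Let $\varepsilon\le1/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. For $1\le j\le J$, set

$$h_j=\alpha2^{-j},\qquad a_j=\lceil 1/h_j\rceil,\qquad b_j=\Big\lceil\frac{n\beta_j}{\alpha}\Big\rceil,\qquad
\beta_j=\begin{cases}2^{-j}\min(J,2^{j/2})&\text{Type I},\\ 2^{-jp/2}&\text{Type II}.\end{cases}$$

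Since $2^J\le2/\varepsilon$, we have $n\beta_j\ge1$. Summing geometric series gives

$$\sum_jb_j\le\frac{Cn}{\alpha},\qquad \sum_ja_jb_j\le\frac{C\Lambda n}{\alpha^2},\qquad \sum_j\frac{h_j}{b_j}\le C\alpha^2\varepsilon^2.\tag{1}$$

For the two types, respectively, we also have

$$V\sum_j\frac{h_j}{b_j}\le\alpha^2\varepsilon^2\sum_j\max(J^{-1},2^{-j/2})\le C\alpha^2\varepsilon^2,\tag{2a}$$

$$\sum_jh_j^{1-1/p}b_j^{-1/p}\le\alpha\varepsilon\sum_j2^{-j(1/2-1/p)}\le C\alpha\varepsilon.\tag{2b}$$

Draw $a_J$ training samples, called *anchors*, and let $A_j$ be the first $a_j$ of them. We identify anchors with their percentiles. For each $j$, draw two fresh batches $B_j$ and $B_j'$ of size $b_j$.

Let $c_j(t)$ be the largest anchor of $A_j$ in $[0,t]$, or 0 if there is none. Put $c_0(t)=0$. The *strata* of $t$ are $S_j(t)=(c_{j-1}(t),c_j(t)]$. If $t$ is an anchor or 0, they partition $(0,t]$. Define

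$$\hat\mu_t=\sum_j\frac1{b_j}\sum_{(x,u)\in B_j}\mathbf 1[u\in S_j(t)]\,\delta_x,\qquad
\hat F(t)=\sum_j\frac1{b_j}\sum_{(x,u)\in B_j'}\mathbf 1[u\in S_j(t)].\tag{3}$$

Both endpoints of $S_j(t)$ lie in $A_j\cup\{0\}$. So (3) can be computed at every anchor from the comparisons in Step 1 below.

**Algorithm 1 (Nested anchors).**

1. Request lists that compare all anchors with one another, and every member of $B_j\cup B_j'$ with every member of $A_j$.
2. For $q\in[0,1]$, let $K(q)$ count the anchors $t$ with $\hat F(t)\le q$. Let $\hat t(q)$ be the $K(q)$-th smallest anchor, or 0 if $K(q)=0$.
3. Given a profile $w$, write $w(u)=\nu([u,1])$ almost everywhere, with $\nu$ a measure on $(0,1]$. Set $\hat\mu=\int\hat\mu_{\hat t(q)}\,d\nu(q)$.
4. Output $\hat P=\hat\mu/\hat\mu(\mathcal X)$, or any distribution if $\hat\mu=0$.

**Theorem 4.** *For critics of Type I or II, Step 1 can be carried out with at most $Cn/\alpha$ samples and*

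$$C\Big(1+\frac n{\alpha l}+\frac{\Lambda n}{\alpha^2l^2}\Big)$$

*lists. For every $(P,o)$ and every profile $w\le1/\alpha$, the output satisfies $\mathbb E\,d_{\mathcal F}(\hat P,P_w)\le C\varepsilon$.*

### 3.2 Locating a Cut

The first lemma controls spacings near a cut that may depend on the anchors. Its proof is in Appendix A.

**Lemma 5.** *Fix $q\in[0,1]$ and draw $a$ independent uniform points. Let $c(t)$ be the largest point in $[0,t]$, or 0, and let $\#I$ count the points in $I$. Define*

$$U=\sup_{t\in[0,1]}\big(t-c(t)-|t-q|\big),\qquad H=\sup_I\big(|I|-2\#I/a\big),$$

*where $I\subseteq[0,1]$ ranges over open intervals with endpoint $q$. Then $\mathbb EU\le C/a$ and $\mathbb EH\le C/a$.*

**Lemma 6.** *Let $\bar q=\max(q,\alpha)$. Then $\mathbb E|\hat t(q)-q|\le C\varepsilon\bar q$.*

**Proof.** Call an anchor $t$ *misplaced* if exactly one of $t\le q$ and $\hat F(t)\le q$ holds. Let $K^*$ count the anchors in $[0,q]$. At least $|K(q)-K^*|$ anchors are misplaced, and at most $|K(q)-K^*|$ lie strictly between $q$ and $\hat t(q)$. By Lemma 5,

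$$\mathbb E|\hat t(q)-q|\le\frac2{a_J}\,\mathbb E\,\#\{\text{misplaced anchors}\}+\frac C{a_J}.\tag{4}$$

Fix one anchor, condition on its value $t$, and put $r=|t-q|$. Given all anchors, $\hat F(t)$ is a sum of independent nonnegative variables with total mean $t$. Their second moments sum to

$$\sum_j\frac{|S_j(t)|}{b_j}\le\frac{(t-q)_+}{b_1}+\zeta,\qquad \zeta=\frac q{b_1}+\sum_{j\ge2}\frac{t-c_{j-1}(t)}{b_j}.$$

Given only $t$, the gap $t-c_{j-1}(t)$ is zero if our anchor belongs to $A_{j-1}$. Otherwise its mean is at most $1/a_{j-1}\le2h_j$. By (1), $\mathbb E[\zeta\mid t]\le C\varepsilon^2\bar q^2$.

If $t\le q$, Chebyshev's inequality bounds the probability of misplacement, given the anchors, by $\zeta/r^2$.

For $t>q$ we use a standard consequence of $e^{-x}\le1-x+x^2/2$ for $x\ge0$. A sum of independent nonnegative variables whose second moments total $s$ falls $r$ below its mean with probability at most $e^{-r^2/(2s)}$. Here this is at most $e^{-rb_1/4}+4\zeta/r^2$.

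Averaging over the other anchors and then over the uniform $t$, the probability of misplacement is at most

$$2\int_0^\infty\Big(e^{-rb_1/4}+\min\big(1,C\varepsilon^2\bar q^2/r^2\big)\Big)dr\le\frac8{b_1}+C\varepsilon\bar q.$$

Both $1/b_1$ and $1/a_J$ are at most $C\alpha\varepsilon$, so (4) gives the claim. ∎

### 3.3 Accuracy of the Weighted Sample

**Lemma 7.** *Let $S_j$ be fixed disjoint intervals with union $S$, and let $B_j$ be independent batches of any sizes $b_j$. Then*

$$\mathbb E\Big\|\sum_j\frac1{b_j}\sum_{(x,u)\in B_j}\mathbf 1[u\in S_j]\delta_x-\mu_S\Big\|\le
\begin{cases}C\big(V\sum_j|S_j|/b_j\big)^{1/2}&\text{Type I},\\ C\sum_j|S_j|^{1-1/p}b_j^{-1/p}&\text{Type II}.\end{cases}$$

**Proof.** For Type I, fixed points $x_i$, real numbers $\lambda_i$ and independent fair signs $e_i$ satisfy

$$\mathbb E\Big\|\sum_ie_i\lambda_i\delta_{x_i}\Big\|\le C\Big(V\sum_i\lambda_i^2\Big)^{1/2}.\tag{5}$$

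This is the entropy integral bound together with the VC covering bound, applied to the probability measure proportional to $\sum_i\lambda_i^2\delta_{x_i}$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Symmetrization, (5) and Jensen's inequality give the claim.

For Type II, consider one stratum, of length $h>0$ and batch size $b$. It receives $m\sim\mathrm{Bin}(b,h)$ samples. Given $m$, they are independent draws from $\mu_{S_j}/h$. Its expected error is therefore at most

$$\frac\kappa b\,\mathbb E\,m^{1-1/p}+\mathbb E\Big|\frac mb-h\Big|\le\kappa h(hb)^{-1/p}+h\min\big(2,(hb)^{-1/2}\big)\le(\kappa+2)h(hb)^{-1/p}.$$

Sum over the strata. ∎

**Proof of Theorem 4.** We first count lists. Put $l'=\lfloor l/2\rfloor$.

- All levels with $a_j\le l'$ are handled together. Each list holds the largest of their anchor sets and up to $l'$ batch samples. This takes at most $1+2\sum_jb_j/l'$ lists.
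- Each other level takes $\lceil a_j/l'\rceil\lceil2b_j/l'\rceil\le2(a_j/l')(1+2b_j/l')$ lists.
- Comparing the anchors takes at most $\lceil a_J/l'\rceil^2$ lists.

Now use (1), $\sum_ja_j\le C/(\alpha\varepsilon)$ and $n\ge\varepsilon^{-2}$. These also give the sample count.

For the error, fix $q$ and write $\hat t=\hat t(q)$ and $\Delta=|\hat t-q|$. We have $|S_1(\hat t)|\le q+\Delta$. For $j\ge2$,

$$|S_j(\hat t)|\le\hat t-c_{j-1}(\hat t)\le\Delta+U_{j-1},$$

where $U_{j-1}$ is the variable $U$ of Lemma 5 for $A_{j-1}$. Since $\varepsilon\le2\cdot2^{-j}$, Lemmas 5 and 6 give

$$\mathbb E|S_j(\hat t)|\le C(\bar q/\alpha)h_j\qquad\text{for all }j.\tag{6}$$

The batches $B_j$ are independent of the anchors and of $\hat t$. Apply Lemma 7 conditionally, and then use concavity, (6) and (2). Together with $\|\mu_{\hat t}-\mu_q\|\le\Delta$, this gives

$$\mathbb E\|\hat\mu_{\hat t(q)}-\mu_q\|\le C\varepsilon\bar q.$$

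Now $P_w=\int\mu_q\,d\nu(q)$, where $\int q\,d\nu=1$ and $\nu((0,1])\le1/\alpha$. Hence $\int\bar q\,d\nu\le2$ and $\mathbb E\|\hat\mu-P_w\|\le C\varepsilon$. Normalization at most doubles the error, because $\|\hat P-\hat\mu\|=|1-\hat\mu(\mathcal X)|\le\|\hat\mu-P_w\|$. ∎

The output is a nonnegative weighting of the training set, so it can serve directly as the real data in an adversarial game.

**Corollary 8.** *Let $\mathcal G$ be any family of generator distributions. In the setting of Theorem 4, suppose $P_g$ solves $\inf_{Q\in\mathcal G}\sup_{f\in\mathcal F}|\hat Pf-Qf|$ to within $\eta$. Then*

$$\mathbb E\,d_{\mathcal F}(P_g,P_w)\le\inf_{Q\in\mathcal G}d_{\mathcal F}(Q,P_w)+\eta+C\varepsilon.$$

**Proof.** Apply the triangle inequality twice. ∎

### 3.4 The Interactive Benchmark

**Proposition 9.** *For critics of Type I or II, an interactive learner estimates $P_\alpha$ with expected error at most $C\varepsilon$, using at most $C(1+n/(\alpha l))$ lists in expectation.*

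**Proof.** Draw $N=\lceil n/\alpha\rceil$ samples and find the best $k=\lceil\alpha N\rceil$ by Quickselect (Hoare, 1961). It makes $O(N)$ pivot comparisons in expectation. One list performs $l-1$ of them, and one list finishes the task once at most $l$ samples remain. The expected cost is $O(1+N/l)$.

Let $m\sim\mathrm{Bin}(N,\alpha)$ count the samples with $u\le\alpha$. This set and the selected set are nested, and $\mathbb E|m-k|/N\le C\alpha\varepsilon$. By Lemma 7 with one stratum, the measure with mass $1/N$ on each selected sample is within $C\alpha\varepsilon$ of $\mu_\alpha$ in expectation. Normalize as above. ∎

## 4. Lower Bounds for Arbitrary Designs

### 4.1 Hard Instances

Suppose $\mathcal F$ separates $V$ pairs at margin $\gamma$. Keep only $L$ points of each $Z_{v,\sigma}$, and put $Z_v=Z_{v,+}\cup Z_{v,-}$. Let $P$ be uniform on these $2VL$ points.

Take functions $g_v:[0,1]\to[-1,1]$ with

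$$\int_0^1g_v=0,\qquad \delta_v:=\frac1\alpha\int_0^\alpha g_v\ge0.$$

Draw $\tau$ uniformly from $\{\pm1\}^V$. Give each $x\in Z_{v,\sigma}$ an independent value $y_x\in[0,1]$ with density $1+\sigma\tau_vg_v$, and set $o(x)=-y_x$. All other points have score $-2$.

The training samples are independent of $(\tau,y)$, so we regard them as part of the learner's internal randomness. Let $T_v$ be the total variation distance between the laws of the observations before and after reversing $\tau_v$, averaged over $\tau$. The next lemma is Assouad's argument (see Yu, 1997).

**Lemma 10.** *The learner's worst-case expected error is at least*

$$\frac{\gamma}{4V}\sum_v\delta_v(1-T_v)-\frac2{\alpha\sqrt L}.$$

**Proof.** Let $d'\le d_{\mathcal F}$ be the distance defined by the critics $f_\tau$ alone. Let $Q_\tau$ put mass $(1+\sigma\tau_v\delta_v)/(2V)$ on $Z_{v,\sigma}$.

Given $\tau$, the restriction of $P$ to $\{y_x\le\alpha\}$ gives $Z_{v,\sigma}$ a mass with mean $\alpha Q_\tau(Z_{v,\sigma})$ and standard deviation at most $1/(2V\sqrt L)$. Of this restriction and $\alpha P_\alpha$, one dominates the other, and their total masses differ by at most $1/\sqrt L$ in expectation. Hence $\mathbb E\,d'(P_\alpha,Q_\tau)\le2/(\alpha\sqrt L)$.

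Next,

$$d'(Q_\tau,Q_{\tau'})\ge(Q_\tau-Q_{\tau'})f_\tau=\frac\gamma V\sum_{v:\,\tau_v\ne\tau'_v}\delta_v.$$

Let $Q_{\hat\tau}$ be closest to $\hat P$ in $d'$. Then $d'(\hat P,Q_\tau)\ge\frac12d'(Q_{\hat\tau},Q_\tau)$. Finally, $\Pr(\hat\tau_v\ne\tau_v)\ge(1-T_v)/2$. Combine these bounds. ∎

**Proposition 11.** *Let $\mathcal F$ have Type I or II, $\alpha\le1/2$ and $\varepsilon\le\varepsilon_0$. Suppose a learner, possibly interactive, has expected error at most $\varepsilon$ and lists at most $N$ distinct points in expectation, for every $(P,o)$. Then $N\ge cn/\alpha$.*

**Proof.** Take $g_v=\eta(\mathbf 1_{[0,\alpha]}-\mathbf 1_{(\alpha,2\alpha]})$ with $\eta\le1/2$, so that $\delta_v=\eta$. Reveal $y_x$ when $x$ is first listed.

The Kullback–Leibler divergence between the densities $1\pm g_v$ is at most their $\chi^2$-divergence, which is at most $16\alpha\eta^2$. By the chain rule, the divergences caused by the $V$ reversals sum to at most $16\alpha\eta^2N$. Pinsker's and Jensen's inequalities give

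$$\frac1V\sum_vT_v\le(8\alpha\eta^2N/V)^{1/2}.$$

If $N\le V/(32\alpha\eta^2)$, Lemma 10 with $L\to\infty$ gives error at least $\gamma\eta/8$. For Type I take $\eta=16\varepsilon$. For Type II take $\eta=1/2$ and $V=\lfloor(32\kappa\varepsilon)^{-p}\rfloor$. In both cases that error is at least $2\varepsilon$, a contradiction. ∎

### 4.2 The Information in a Comparison Graph

Suppose the values of all neighbors of a sample were known. Its comparisons would then locate it in an interval, as in interval censoring (Groeneboom and Wellner, 1992). The next lemma shows that the whole graph carries at most three times the Fisher information of these local experiments combined.

**Lemma 12.** *Let $y_1,\dots,y_N\in[0,1]$ be independent, with positive densities $\varphi_i$. Fix a graph on $\{1,\dots,N\}$, and let $O$ record the comparisons along its edges. Let $s_i=s_i(y_i)$ be bounded with mean zero.*

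*The values of the neighbors of $i$ cut $[0,1]$ into cells. Let $r_i$ be the $\varphi_i$-average of $s_i$ over the cell containing $y_i$. Then*

$$\mathbb E\Big[\sum_is_i\,\Big|\,O\Big]=\mathbb E\Big[\sum_ir_i\,\Big|\,O\Big],\qquad \mathbb E\Big(\sum_ir_i\Big)^2\le3\sum_i\mathbb E\,r_i^2.$$

**Proof.** Write $y_{-i}$ for all values other than $y_i$. The variable $r_i$ is the conditional expectation of $s_i$ given $y_{-i}$ and the cell of $y_i$. These determine $O$, which proves the first identity.

We have $\mathbb E[r_i\mid y_{-i}]=0$. If $k\ne i$ is not adjacent to $i$, then $r_k$ does not depend on $y_i$, so $\mathbb E\,r_ir_k=0$.

For adjacent $i$ and $k$, define $r_i^k$ like $r_i$ but with the edge $ik$ deleted. It does not depend on $y_k$, and $\mathbb E[r_i^k\mid y_{-i}]=0$. Conditioning on $y_{-k}$ or $y_{-i}$ shows that

$$\mathbb E\,r_i^kr_k=\mathbb E\,r_ir_k^i=\mathbb E\,r_i^kr_k^i=0.$$

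Therefore

$$\mathbb E\,r_ir_k=\mathbb E(r_i-r_i^k)(r_k-r_k^i)\le\tfrac12\mathbb E(r_i-r_i^k)^2+\tfrac12\mathbb E(r_k-r_k^i)^2.\tag{7}$$

Fix $y_{-i}$. Deleting the edge $ik$ merges two cells into one interval $I_k$. As a function of $y_i$, the difference $r_i-r_i^k$ vanishes outside $I_k$. On $I_k$ it equals $r_i$ minus its average there. Hence

$$\mathbb E[(r_i-r_i^k)^2\mid y_{-i}]\le\mathbb E[r_i^2\,\mathbf 1_{I_k}(y_i)\mid y_{-i}].$$

Each cell lies in at most two of the intervals $I_k$, so $\sum_{k\sim i}\mathbb E(r_i-r_i^k)^2\le2\,\mathbb E\,r_i^2$. Sum (7) over ordered adjacent pairs and add the diagonal terms. ∎

The identity in (7) is a discrete analogue of the covariance formula for Skorokhod integrals.

We next show that a sample of degree $d$ is informative mainly at the single scale $1/d$. For $j\ge1$, let $h_j=\alpha2^{-j}$ as before, and define

$$\psi_j(y)=\frac{\operatorname{sign}(\alpha-y)}{h_j}\,\mathbf 1\big[h_j/2<|y-\alpha|\le h_j\big].$$

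These functions have disjoint supports and satisfy

$$\int\psi_j=0,\qquad \int|\psi_j|=1,\qquad \int_0^\alpha\psi_j=\frac12,\qquad \int\psi_j^2=\frac1{h_j}.$$

For a finite set $\mathcal J$ of scales, put $\psi_{\mathcal J}=\sum_{j\in\mathcal J}\psi_j$. Define

$$\omega_j(d)=\min(z^{1/4},z^{-1/2}),\qquad\text{where } z=(d+1/\alpha)h_j.$$

Since $z$ halves when $j$ increases by one, $\sum_j\omega_j(d)\le C$ for all $d$ and $\alpha$.

**Lemma 13.** *Let $\alpha\le1/2$. Suppose $d$ independent points, with densities at most $3/2$, cut $[0,1]$ into cells $I$. Put $\mathcal E(\psi)=\mathbb E\sum_I(\int_I\psi)^2/|I|$. Then*

$$\mathcal E(\psi_{\mathcal J})\le Cd\sum_{j\in\mathcal J}\omega_j(d).$$

**Proof.** The map $\mathcal E^{1/2}$ is a seminorm and $\sum_j\omega_j(d)\le C$. So it suffices to show $\mathcal E(\psi_j)\le Cd\,\omega_j(d)^2$.

If $z\ge1$, then $dh_j=z-2^{-j}\ge z/2$. By Cauchy–Schwarz, $\mathcal E(\psi_j)\le1/h_j\le2d/z$.

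Suppose $z<1$. A cell contributes only if it has an endpoint in the window $[\alpha-h_j,\alpha+h_j]$. Its contribution is at most

$$\frac{\min(1,|I|/h_j)^2}{|I|}\le(h_j|I|)^{-1/2}.$$

Each of the $d$ points falls in the window with probability at most $3h_j$. Condition on its position there, and let $I$ be either adjacent cell. The window is at distance at least $\alpha/2$ from 0 and 1, so

$$\Pr(|I|\le s)\le2(d+1/\alpha)s.$$

This follows from a union bound for $s<\alpha/2$ and is trivial otherwise. Hence $\mathbb E|I|^{-1/2}\le C(d+1/\alpha)^{1/2}$, and

$$\mathcal E(\psi_j)\le Cdh_j\cdot h_j^{-1/2}(d+1/\alpha)^{1/2}=Cdz^{1/2}.\qquad∎$$

We combine the two lemmas as follows. Suppose all densities lie in $[1/2,3/2]$. Let $s_i=\pm\eta\psi_{\mathcal J}/\varphi_i$ on a set $Z$ of vertices, and $s_i=0$ elsewhere. For $i\in Z$,

$$\mathbb E\,r_i^2=\eta^2\,\mathbb E\sum_I\frac{(\int_I\psi_{\mathcal J})^2}{\int_I\varphi_i},$$

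where $I$ runs over the cells of $i$. Writing $d_i$ for the degree of $i$, we obtain

$$\mathbb E\Big(\sum_ir_i\Big)^2\le C\eta^2\sum_{j\in\mathcal J}\sum_{i\in Z}d_i\,\omega_j(d_i).\tag{8}$$

### 4.3 The Offline Lower Bound

**Proposition 14.** *Suppose $\mathcal F$ separates $V$ pairs at margin $\gamma$. Let $\alpha\le1/2$, and let $J\ge1$ be any integer. An offline learner that uses at most $M$ lists in expectation, where $Ml^2\le cV4^J/\alpha^2$, has worst-case expected error at least $\gamma J2^{-J}/64$.*

**Proof.** Fix $L$, and hence $P$. Join two support points if they share a list. This random graph is independent of $(\tau,y)$, and the comparisons along its edges determine all rankings. Its degrees satisfy $\mathbb E\sum_xd_x\le Ml^2$. Define

$$m_{vj}=\mathbb E\sum_{x\in Z_v}d_x\,\omega_j(d_x).$$

Then $\sum_{v,j}m_{vj}\le C_0Ml^2$ for an absolute constant $C_0$. We perturb the scales on which the learner spends little. Put

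$$\mathcal J_v=\Big\{j\le J:\ m_{vj}\le\frac{2C_0Ml^2}{VJ}\Big\},\qquad \eta=\frac{h_J}2,\qquad g_v=\eta\,\psi_{\mathcal J_v}.\tag{9}$$

Then $|g_v|\le1/2$ and $\delta_v=2^{-J-2}|\mathcal J_v|$. Markov's inequality gives $\sum_v|\mathcal J_v|\ge VJ/2$.

To bound $T_v$, condition on the learner's randomness and the other signs. Replace $\tau_v$ by a real parameter $\theta\in[-1,1]$. A point $x\in Z_{v,\sigma}$ then has density $\varphi_x=1+\sigma\theta g_v$, with logarithmic derivative $s_x=\sigma g_v/\varphi_x$ in $\theta$. For any function $Y\in[0,1]$ of the rankings, Lemma 12 gives

$$\Big|\frac d{d\theta}\mathbb EY\Big|=\Big|\mathbb E\Big[Y\sum_xs_x\Big]\Big|=\Big|\mathbb E\Big[Y\sum_xr_x\Big]\Big|\le\Big(\mathbb E\Big(\sum_xr_x\Big)^2\Big)^{1/2}.$$

Apply (8), integrate over $\theta$, and average over the graph by Jensen's inequality. This yields

$$T_v\le C\eta\Big(\sum_{j\in\mathcal J_v}m_{vj}\Big)^{1/2}\le C\alpha2^{-J}\Big(\frac{Ml^2}V\Big)^{1/2}\le\frac12$$

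when $c$ is small enough. Lemma 10 now bounds the error below by $\gamma J2^{-J}/64-2/(\alpha\sqrt L)$. Let $L\to\infty$. ∎

**Proof of Theorem 3.** Theorem 4 and Proposition 9, run at accuracy $\varepsilon/C$, give the upper bounds. Their additive constants are absorbed because $l\le n/\alpha$. Proposition 11 gives $M_{\rm off}\ge M_{\rm int}\ge cn/(\alpha l)$.

It remains to show $M_{\rm off}\ge c\Lambda n/(\alpha l)^2$. We apply Proposition 14 so that its error bound is at least $2\varepsilon$.

- For Type I, take the largest $J$ with $J2^{-J}\ge128\varepsilon$. Then $2^J\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$.
- For Type II, take $J=1$ and $V=\lfloor(256\kappa\varepsilon)^{-p}\rfloor$.

In both cases $V4^J\ge c\Lambda n$. ∎

### 4.4 Approximate Medians in One Round

**Theorem 15.** *Let $\varepsilon$ be sufficiently small and $N\ge6\varepsilon^{-2}$. Consider randomized algorithms that make one round of error-free comparisons among $N$ totally ordered items. They must return, with probability at least $2/3$, an item whose rank is within $\varepsilon N$ of $N/2$. The optimal number of comparisons is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$, with absolute constants.*

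**Proof.** For the upper bound, let $P$ be uniform on the items. Use the Type I parameters with $V=1$, $\alpha=1/2$, $l=2$ and accuracy $c\varepsilon$. Return the anchor $\hat t(1/2)$. An item's rank divided by $N$ is within $1/N$ of its percentile, so Lemma 6 and Markov's inequality apply.

For the lower bound, consider an algorithm with $M$ comparisons in expectation. Put $\alpha=1/2$, and let $J$ be the largest integer with $J2^{-J}\ge2400\varepsilon$. Choose $\mathcal J$ as in (9), with $V=1$ and all items in one block. Let

$$\eta=h_J/100,\qquad g=\eta\psi_{\mathcal J}.$$

Then $|g|\le1/100$ and $\int_0^{1/2}g\ge J2^{-J}/800\ge3\varepsilon$. Order the items by independent values with density $1+\theta g$. Let $Y$ indicate that the returned item $\hat\imath$ has value below $1/2$.

By Chebyshev's inequality, the fraction of values below $1/2$ is within $\varepsilon$ of its mean except with probability $1/24$. On that event, a correct answer has $Y=1$ if $\theta=1$ and $Y=0$ if $\theta=-1$. Hence

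$$\mathbb E_{1}Y-\mathbb E_{-1}Y\ge\tfrac13-\tfrac1{12}=\tfrac14.$$

With $s_i=g(y_i)/(1+\theta g(y_i))$, we have

$$\frac d{d\theta}\mathbb EY=\mathbb E\Big[Y\sum_ir_i\Big]+\sum_i\mathbb E[Y(s_i-r_i)].$$

By (8) and the choice of $\mathcal J$, the first term is at most $C\eta\sqrt M$.

For the $i$-th remaining term, condition on the algorithm's randomness, on $y_{-i}$ and on the cell of $y_i$. This determines $\hat\imath$. If $\hat\imath\ne i$, it also determines $Y$, and the conditional expectation is zero. Since $|s_i|,|r_i|\le1/99$, the remaining terms sum to at most $\frac2{99}\sum_i\Pr(\hat\imath=i)=\frac2{99}$.

Integrating over $\theta$ gives $1/4\le C\eta\sqrt M+4/99$. Thus $M\ge c4^J\ge c'\varepsilon^{-2}\log^2(1/\varepsilon)$. ∎

## 5. Offline Generation from Noisy Preferences

Repeating every comparison removes random errors at the cost of another logarithmic factor. Suitable weights avoid that cost.

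**Theorem 16.** *Let $\mathcal F$ have Type I, let $l=2$, and fix $\alpha\le1/2$. Suppose each answer, after tie-breaking, is independently reversed with known probability $(1-\rho)/2$, where $0<\rho\le1$. Pairs may be repeated. For sufficiently small $\varepsilon$, the offline complexity of learning $P_\alpha$ is $\Theta(V\varepsilon^{-2}\log^2(1/\varepsilon))$, with constants depending on $\kappa$, $\alpha$ and $\rho$.*

**Proof.** A learner with error-free answers can simulate the noise, so the lower bound follows from Theorem 3.

For the upper bound, give each of the batches $B_j$ and $B_j'$ its own $a_j$ fresh samples, called *guards*. Compare them with every member of that batch. There are $O(1/\varepsilon)$ anchors and guards in all. Compare each pair of them $C\log(1/\varepsilon)$ times. Majority votes recover their order with probability at least $1-\varepsilon$, and the total cost stays within the claimed budget. At an additive cost $\varepsilon$ in the error, we may analyze the version in which this order is known.

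We replace each indicator $\mathbf 1[u\in S]$ in (3) by a weight $W$. Put $W=0$ if $S$ is empty. Otherwise, at each nonzero endpoint of $S$, number the endpoint $k=1$. Number the batch's guards beyond it $k=2,3,\dots$, moving away from $S$. Let $Y_k=1$ if the answer puts the sample on the same side of point $k$ as $S$, and $Y_k=-1$ otherwise. Define

$$W=\prod\frac{k+Y_k/\rho}{k+1},$$

with the product taken over both sides.

Given the samples and their percentiles, the factors are independent, and there are two cases.

- If the sample truly lies on the side of $S$, the factor has mean 1 and second moment at most $1+(\rho k)^{-2}$.
- Otherwise it has mean $\frac{k-1}{k+1}$ and second moment at most $\frac{k^2}{(k+1)^2}\big(1+(\rho k)^{-2}\big)$.

If $u\notin S$, one factor with $k=1$ has mean zero. Hence $W$ has conditional mean $\mathbf 1[u\in S]$.

The conditional second moment of $W$ is at most $C$ for $u\in S$. If $u\notin S$ and $m$ guards lie between $u$ and $S$, the product telescopes to at most $C(m+2)^{-2}$. At distance $r$ from $S$ we have $m\sim\mathrm{Bin}(a_j,r)$, and

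$$\mathbb E\frac1{(m+1)(m+2)}\le\min\big(1,(a_jr)^{-2}\big).$$

Integrating over $u$ gives $\mathbb EW^2\le C(|S|+h_j)$.

Given the anchors and guards, the modified sums in (3) thus have independent terms and the same means as before. In Lemma 6, use Chebyshev's inequality on both sides of $q=\alpha$. Because $\alpha$ is fixed, $|S_1(t)|\le Ch_1$, so the expected conditional variance is at most $C\sum_jh_j/b_j\le C\varepsilon^2$. The lemma and (6) therefore still hold.

The batches $B_j$, their guards and their answers are independent of the selection of the strata. Inequality (5) allows signed weights, so the Type I bound of Lemma 7 holds with $|S_j|+h_j$ in place of $|S_j|$. We obtain a signed measure with $\mathbb E\|\hat\mu_{\hat t}/\alpha-P_\alpha\|\le C\varepsilon$. Output a probability distribution that is nearest to it, up to an additive $\varepsilon$. ∎

## 6. Discussion on Evenly Spread Comparisons

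Algorithm 1 compares a few samples very often. A common alternative is to draw pairs uniformly, and Braverman et al. (2016) ask what happens when all items must receive the same attention. For generation, this restriction costs a polynomial factor, whatever training method follows.

**Theorem 17.** *Fix $\mathcal F$ of Type I or II, and let $\alpha=1/2$. Suppose an offline learner has expected error at most $\varepsilon$ for every $(P,o)$. Suppose also that it lists only training samples, at most $N$ of them, and that with probability at least $0.9$ none shares lists with more than $d\ge1$ others. Then, as $\varepsilon\to0$,*

$$Nd\ge n\,\varepsilon^{-1+o(1)}.$$

*In particular, if the lists are $M$ independent uniform pairs from a training set of any size, then $M\ge n\,\varepsilon^{-1+o(1)}$.*

**Proof.** We use the Thue–Morse construction, known from the reconstruction of words from their subsequences (Manvel et al., 1991). Let $\chi_0=1$ on $[0,1]$. Let $\chi_{k+1}$ consist of a rescaled copy of $\chi_k$ followed by a rescaled copy of $-\chi_k$.

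Draw at most $k$ independent uniform points and read their signs from left to right. We claim that this sequence has the same law under $\chi_k$ and $-\chi_k$. For $k=0$ there is nothing to prove. For $k+1$, condition on the number of points in each half. If both halves are occupied, each holds at most $k$ points and induction applies. If all points lie in one half, the law is an equal mixture of those for $\chi_k$ and $-\chi_k$ in both cases.

Now put

$$k=\Big\lceil\sqrt{\log_2(10N)}\,\Big\rceil,\qquad h=\frac{2^{-k}}{4d}.$$

In Section 4.1, take one separated pair. Let $g_1$ be $\chi_k$ rescaled to a window of length $h$ starting at $1/2-h2^{-k}$, and zero elsewhere. Then $\delta_1=2h2^{-k}$.

Under either sign $\tau$, each value falls in the window independently with probability $h$, and is otherwise uniform on the complement. Condition on which values fall in the window and on all the values outside it. Only comparisons inside the window remain undetermined. They split into independent connected components.

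Consider a component with at most $k$ points. Their values are distributed like uniform points of the window conditioned on $\tau g_1(y_x)=\sigma_x$, where $x\in Z_{1,\sigma_x}$. By the claim and exchangeability, their relative order has the same law under both signs.

A graph of maximum degree $d$ has at most $(4d)^k$ trees with $k$ edges through a given vertex. So a component with more than $k$ points exists with probability at most

$$N(4dh)^k=N2^{-k^2}\le0.1.$$

As $L\to\infty$, the probability that two training samples coincide tends to zero. Hence $T_1\le0.2+o(1)$, and Lemma 10 gives $\varepsilon\ge c4^{-k}/d$. Therefore

$$Nd\ge c\,\varepsilon^{-1}N\,4^{-\sqrt{\log_2(10N)}}.$$

The right side increases with $N$ for large $N$. Proposition 11 gives $N\ge cn$, and $n$ is polynomial in $1/\varepsilon$. This proves the first assertion.

For $M$ uniform pairs from $N_0$ samples, take $N=\min(N_0,2M)$. Binomial tail bounds allow $d=C(M/N+\log(2M))$, so $Nd\le CM\log(2M)$. The second assertion follows. ∎

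Table 1 compares the three ways of collecting pairs.

| Collection of pairs | Halfspace critics | Wasserstein, $D\ge3$ |
|---|---|---|
| Interactive | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-D})$ |
| Best offline design | $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ | $\Theta(\varepsilon^{-D})$ |
| Uniformly random | at least $\varepsilon^{-3+o(1)}$ | at least $\varepsilon^{-D-1+o(1)}$ |

Table 1: Error-free comparisons needed to learn the better half of the data, in fixed dimension.

## 7. Conclusion

For an arbitrary score and the two families of critics considered here, giving up interaction multiplies the number of error-free rankings by $\Theta(1+\Lambda/(\alpha l))$ in the range of Theorem 3. Offline rankings therefore match interactive feedback once the lists are long enough and suitably designed. Nested anchors attain the bound, and a local Fisher information inequality shows that no offline design does better.

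These are worst-case statistical results, and they do not address the convergence of gradient training. We also leave open the offline complexity when errors become more likely near ties, as in the Bradley–Terry model, and when several hidden groups of users follow different scores.

## Appendix A. Proof of Lemma 5

**Proof.** Both variables are nonnegative. Fix $s>0$.

Suppose $U>s$. For $t\ge q$, the expression defining $U$ equals $q-c(t)\le q-c(q)$, which is its value at $q$. So some $t=q-r$ with $r\ge0$ satisfies $c(t)<q-2r-s$. The interval $(q-2r-s,q-r)$ then lies in $[0,1]$ and contains no point.

Choose $k\ge1$ with $(k-1)s/2\le r<ks/2$. This empty interval contains the fixed interval $(q-ks,q-ks/2)$. Therefore

$$\Pr(U>s)\le\sum_{k\ge1}e^{-aks/2}.$$

Suppose $H>s$. Some admissible interval of length $r>s$ contains fewer than $a(r-s)/2$ points. Put $k=\lfloor r/s\rfloor$. Its subinterval of length $ks$ with endpoint $q$ contains fewer than $aks/2$ points. The Chernoff bound, applied on both sides of $q$, gives

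$$\Pr(H>s)\le2\sum_{k\ge1}e^{-aks/8}.$$

Both tails are at most $\min\big(1,2/(e^{as/8}-1)\big)$, whose integral over $s>0$ is $O(1/a)$. ∎

## References

- A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
- M. Braverman, J. Mao, and S. M. Weinberg. Parallel algorithms for select and partition with noisy comparisons. In *Symposium on Theory of Computing*, 2016.
- Y. Chen and C. Suh. Spectral MLE: Top-K rank aggregation from pairwise comparisons. In *International Conference on Machine Learning*, 2015.
- A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *Symposium on Theory of Computing*, 2020.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.
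- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.
- P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.
- B. Hajek, S. Oh, and J. Xu. Minimax-optimal inference from partial rankings. In *Advances in Neural Information Processing Systems*, 2014.
- C. A. R. Hoare. Algorithm 65: Find. *Communications of the ACM*, 4(7):321–322, 1961.
- Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
- B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith, and P. Stockmeyer. Reconstruction of sequences. *Discrete Mathematics*, 94(3):209–219, 1991.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Y. Yao, Y. Pan, I. W. Tsang, and X. Yao. Differential-critic GAN: Generating what you want by a cue of preferences. *IEEE Transactions on Neural Networks and Learning Systems*, 2022.
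- Y. Yao, Y. Pan, J. Li, I. W. Tsang, and X. Yao. Generative adversarial ranking nets. *Journal of Machine Learning Research*, 25, 2024.
- B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer, 1997.
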